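# The Best Markov Surrogate for a Censored Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermediate event such as cancer recurrence can recover part of the information that a survival study loses to censoring. Mukhin et al. (2026) compute the amount recovered under a given Markov illness–death law and ask how the event should be chosen. We maximize this amount over all Markov histories with $K$ living states. The death law is fixed and has a bounded density. Censoring is independent, and complete follow-up has positive probability. For survival probabilities and restricted means, the optimum equals that of an experiment with $K-1$ deterministic calendars, in which each censored patient's vital status is revealed on the next date of each calendar. Two sharp bounds follow for the restricted mean. If the death hazard is nondecreasing, at least a fraction $(2K-1)^{-2}$ of the censoring loss remains, so a Markov recurrence recovers at most $8/9$. If the death density is continuous and positive, then as $K\to\infty$ the Markov property multiplies the loss of the best $K$-level prognosis by a factor between $1$ and $1.1087\ldots$. Without the Markov property, one event can recover the entire loss.

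## 1 Introduction

A survival trial often ends with many of its patients alive. Their death times are missing, but the record shows whether their disease has recurred, and recurrence predicts death. Using this record improves precision at no cost in enrollment. A trial planner therefore needs to know how much precision an intermediate event can supply.

Mukhin et al. (2026) answer this question for a given event. In a Markov illness–death model, they derive the exact difference between the efficiency bounds with and without recurrence, and they show that the Aalen–Johansen (AJ) estimator attains the smaller bound. In their controlled Weibull experiment, five joint laws with the same marginal curves give variance reductions between 0.84% and 9.60%. They stress that such laws are illustrations rather than extremes, and they leave the choice of an optimal surrogate event open.

We study the limit of that choice. We fix the laws of death and censoring and allow the intermediate events to have any Markov dependence on death. A lower bound for this problem applies to every clinical candidate that fits the model.

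The Markov property restricts a surrogate in two ways. With $K$ living states, prognosis takes at most $K$ values at each time. In addition, whatever an earlier state revealed about the future must still be carried by the present state. The grouping of patients that is best for an early censoring time therefore limits the groupings available later. The problem cannot be solved one censoring time at a time.

We obtain three main results. First, by running the history backward from death, we reduce the optimization over Markov laws to the choice of $K-1$ deterministic calendars. Progressive models with bounded hazards approach the optimum. Second, for the restricted mean under a nondecreasing death hazard, we find the sharp ceiling $1-(2K-1)^{-2}$ on the recoverable fraction of the loss. Third, for the restricted mean under a continuous positive density, we determine the largest possible cost of the second restriction as $K\to\infty$. It is about 10.9%.

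### 1.1 Related literature

The efficiency theory for censored data with auxiliary histories is due to Robins and Rotnitzky (1992); see also van der Laan and Robins (2003). Cox (1983), Gray (1994) and Murray and Tsiatis (1996) study the information recovered by particular markers. Mukhin et al. (2026) is the closest work. Du, Kong and Li (2026) give the gain when recurrence monitoring stops early. Mao (2026) decomposes the inefficiency of AJ outside the Markov model, and Farina et al. (2026) cap the gain from predictions based on baseline covariates. These results evaluate efficiency at a given joint law. Here the joint law is the variable being optimized.

With one censoring time, our problem becomes optimal grouping, or scalar quantization (Cox, 1957; Graf and Luschgy, 2000). The order $K^{-2}$ is classical there (Panter and Dite, 1951), as is the exponential constant $0.6476$ (Kulldorff, 1961). Our reduction applies the reassignment step of Lloyd (1982) backward in time. The hazard bound uses a standard variance identity (Hall and Wellner, 1981) and a standard comparison of coefficients of variation (Barlow and Proschan, 1975).

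With many censoring times, the reversed problem resembles online checkpointing, in which a limited number of marks is maintained on a growing interval. For the longest gap, the optimal asymptotic ratio in that problem is $\log4$ (Bringmann et al., 2013; Bar-On et al., 2017). We borrow the idea of binary thinning from that literature. Our criterion is an integrated sum of cubed gaps, which has a different constant and needs a different lower bound.

## 2 Problem setup

Fix a treatment arm and a finite horizon $\tau$. Let $T$ be the death time, with distribution function $F$ and survival function $S$. Let $C$ be the censoring time, with $G(t)=P(C>t)$. A transition at time $C$ counts as observed.

The target is $EY$, where $Y=\psi(T)$ and $\psi$ is bounded, nondecreasing and constant on $(\tau,\infty)$. This covers the survival probability, $Y=I(T>\tau)$, and the restricted mean survival time (RMST), $Y=T\wedge\tau$.

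A *history with $K$ living states* is a right-continuous process $Z$ with $Z(0)=0$. It takes values in $\{0,\dots,K-1\}$ before $T$ and is absorbed in a death state at $T$. Its filtration is $\mathcal F_t$.

**Assumption 2.1.** $T$ has a bounded density $f$ on $[0,\tau]$, and $S(\tau)>0$. The censoring time is independent of the history, with $G(0)=1$ and $G(\tau)>0$.

Let $w=d(1/G)$ on $(0,\tau)$. The semiparametric efficiency bound for $EY$ is

$$
V(Z)=\operatorname{Var}(Y)+L(Z),\qquad
L(Z)=\int r_Z(t)\,w(dt),\qquad
r_Z(t)=E\operatorname{Var}(Y\mid\mathcal F_t)
\tag{2.1}
$$

(Robins and Rotnitzky, 1992). Knowing that $Z$ is Markov does not lower the bound, because the influence function is then a sum of deterministic integrals against the transition martingales. For $K=2$ this is Theorem 3.2 of Mukhin et al. (2026). A lower bound on $V(Z)$ thus applies to every regular estimator.

We call $L(Z)$ the *censoring loss*. Let $L_K$ be its infimum over histories with $K$ living states that are Markov on $[0,\tau]$ and have death law $F$. Then $\operatorname{Var}(Y)+L_1$ is the asymptotic variance of the Kaplan–Meier (KM) estimator. For $K=2$, the difference $L_1-L(Z)$ is the gain computed by Mukhin et al.

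Call a Markov history *regular progressive* if:

- its transition hazards are bounded;
- it moves between living states only upward;
- for some $p>0$, all hazards out of a state vanish whenever that state has probability below $p$.

For $K=2$, these are illness–death models that satisfy conditions (AJ1)–(AJ2) of Mukhin et al. When $C$ is absolutely continuous, their Theorem 3.3 shows that the AJ estimator of the RMST attains $V(Z)$.

## 3 Limits of surrogate-powered efficiency

Outside the Markov model, one event can remove the whole loss. Suppose recurrence occurs at time $\varepsilon T$, with $0<\varepsilon<1$, and nobody is censored before $\varepsilon\tau$. At any censoring time, either recurrence has revealed $T$ or its absence shows that $T>\tau$. Hence $L(Z)=0$.

### 3.1 The optimal history

A *calendar* is a finite subset of $[0,\tau]$ containing $0$ and $\tau$. A *schedule* $\mathbf C$ is a list of $K-1$ calendars $\mathcal C_i$. For $t<\tau$, let $c_i(t)$ be the first date of $\mathcal C_i$ strictly after $t$. These dates cut $(t,\infty)$ into a partition $\Pi_t$ with at most $K$ intervals. Put

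$$
D(I)=\min_y E\{(Y-y)^2;\,T\in I\},\qquad
r_{\mathbf C}(t)=\sum_{I\in\Pi_t}D(I).
$$

**Theorem 3.1.** Under Assumption 2.1, for every $K\ge2$,

$$
L_K=\inf_{\mathbf C}\int r_{\mathbf C}(t)\,w(dt).
\tag{3.1}
$$

The infimum of $L(Z)$ over regular progressive histories with $K$ living states and death law $F$ has the same value.

A Markov history is thus worth at most $K-1$ optimally scheduled checks of vital status per censored patient. Recovery and repeated transitions do not improve the optimum. In the idealized history associated with a schedule, event $i$ occurs on the last date of $\mathcal C_i$ before death, provided that death occurs by $\tau$. The state counts the events that have occurred.

For the illness–death model, let $m(t)=E(Y\mid T>t)$. The between-group variance formula turns (3.1) into

$$
L_1-L_2=\sup_{0=t_0<\dots<t_N=\tau}\ \sum_{k<N}\int_{[t_k,t_{k+1})}
\frac{S(t)S(t_{k+1})}{S(t)-S(t_{k+1})}\{m(t_{k+1})-m(t)\}^2\,w(dt),
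\tag{3.2}
$$

with $0/0=0$. This is a longest-path problem on the time axis. For a single survival probability, the calendar $\{0,\tau\}$ gives $L_2=0$. The RMST and the survival curve behave differently.

### 3.2 How large can the gain be?

**Theorem 3.2.** Let $Y=T\wedge\tau$. Suppose Assumption 2.1 holds and the death hazard is nondecreasing on $[0,\tau]$. Then

$$
L_K\ \ge\ \frac{L_1}{(2K-1)^2}.
$$

For each $K$, the constant is best possible, even among exponential death laws.

The hazard condition concerns only the marginal law of $T$, and the transition hazards are unrestricted. Some such condition is needed. If deaths before $\tau$ cluster near one date, then $Y$ is nearly binary and one event can nearly determine it.

Let $g=G(\tau-)$. Since $L_1\le(1/g-1)\operatorname{Var}(Y)$, the theorem gives, for every Markov illness–death history,

$$
V(Z)\ \ge\ \Big(g+\frac{1-g}{9}\Big)\{\operatorname{Var}(Y)+L_1\}.
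$$

**Remark 3.1.** The AJ estimator obeys this ceiling even when the history is not Markov. For continuous censoring and finite cumulative transition rates, its influence function is an inverse-weighted term augmented by a function $v$ of the current state (Mao, 2026, Proposition 2). Its loss is therefore $\int E[\{Y-v(t,Z(t))\}^2;T>t]\,w(dt)$. Replacing $v(t,Z(t))$ by whichever of its $K$ values is nearest to $Y$ cannot increase this loss, and it produces an interval partition. Inequality (B.2) below covers every such partition.

For the whole survival curve, no hazard condition is needed. Let $\bar L(Z)$ be the loss for $Y=I(T>s)$, integrated against $dF(s)$ over $[0,\tau]$. Let $\bar L_1$ be its value without intermediate events.

**Proposition 3.1.** Under Assumption 2.1, every Markov history with $K$ living states satisfies $\bar L(Z)\ge\bar L_1/(3K-2)$. The constant is best possible over death and censoring laws.

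A Markov recurrence can therefore recover nearly everything at one horizon, but at most three quarters of the loss integrated over horizons.

### 3.3 What does the Markov property cost?

Suppose the patients could be regrouped freely at every censoring time. The loss would be

$$
L_K^{\rm free}=\int\inf_{\Pi}\sum_{I\in\Pi}D(I)\,w(dt),
$$

where $\Pi$ ranges over partitions of $(t,\infty)$ into at most $K$ intervals. The ratio $L_K/L_K^{\rm free}$ measures the cost of keeping a date until it has passed.

Let $x_*=1.728\ldots$ be the unique root of $x^3+6=9\log(2x)$ in $(3/2,2)$, and set

$$
\kappa=\frac{(x_*^3+6)^3}{243\,x_*^3}=1.1087\ldots
$$

**Theorem 3.3.** Let $Y=T\wedge\tau$. Suppose Assumption 2.1 holds, $w\ne0$, and $f$ is continuous and positive on $[0,\tau]$. As $K\to\infty$,

$$
K^2L_K^{\rm free}\to\frac1{12}\int\Big(\int_t^\tau f^{1/3}\Big)^3w(dt),
\qquad
1\le\liminf\frac{L_K}{L_K^{\rm free}}\le\limsup\frac{L_K}{L_K^{\rm free}}\le\kappa .
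$$

Both bounds are sharp for each such death law. The ratio equals $1$ when $w$ is a single atom. For every $\varepsilon>0$, some censoring law that is absolutely continuous on $[0,\tau]$ makes the lower limit exceed $\kappa-\varepsilon$.

The first limit is the classical quantization formula. The constant $\kappa$ depends on neither the death law nor the horizon. The schedules that achieve the upper bound do not depend on $G$, so they can be chosen before the censoring pattern is known.

## 4 Covariate-adjusted bounds

Let $X$ be baseline covariates, and suppose treatment is ignorable given $X$. Let $e(X)$ be the probability of assignment to the arm under study. Assume that Assumption 2.1 and the Markov property hold given $X$, and that $e(X)$ and $G(\tau\mid X)$ are bounded away from zero. The efficiency bound is then

$$
\operatorname{Var}\{E(Y\mid X)\}+E\left\{\frac{\operatorname{Var}(Y\mid X)}{e(X)}\right\}+E\left\{\frac{L(Z\mid X)}{e(X)}\right\}
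$$

(van der Laan and Robins, 2003). Only the last term involves the history, and Theorems 3.1 and 3.2 apply at each covariate value.

In particular, suppose the conditional death hazards are nondecreasing. For the RMST, the last term is then at least $(2K-1)^{-2}$ times its value without intermediate events. No better nuisance learner can carry a regular estimator past this bound.

## 5 Numerical illustrations

### 5.1 Exponential survival

For exponential survival and a long horizon, the range of the optimal illness–death gain has a closed form. Let $h(r)=r^2/(e^r-1)$.

**Proposition 5.1.** Let $T$ be standard exponential.

(a) Let $Y=T\wedge\tau$, $G(0)=1$ and $0<G(\infty)<1$. The limit $\rho(G)=\lim_{\tau\to\infty}(1-L_2/L_1)$ exists, and

$$
\inf_G\rho(G)=\max_{b>0}\frac1b\int_0^bh=0.5157\ldots,\qquad
\sup_G\rho(G)=\max_{r>0}h(r)=0.6476\ldots
$$

(b) Consider a Markov illness–death history on $[0,\infty)$ with locally bounded hazards. Let $\varrho(t)=\operatorname{Var}[E\{T\mid Z(t)\}\mid T>t]$, the fraction of the loss for $ET$ that is recovered when censoring occurs only at $t$. Then $\liminf_{t\to\infty}\varrho(t)\le1/4$. For each $\delta>0$, some such history has $\varrho(t)=1/4$ for all $t\ge\delta$.

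The best recurrence tailored to the censoring law thus recovers between 51% and 65% of the loss. A single recurrence law cannot guarantee more than 25% at all late censoring times.

### 5.2 A Weibull trial

Consider the control arm of the Weibull design of Mukhin et al., without its covariate. It has $S(t)=\exp\{-(t/22)^{1.25}\}$ and $\tau=24$ months, with censoring at month 6 with probability about $0.60$. Simpson's rule gives $\operatorname{Var}(Y)\approx64.8$ and $L_1\approx48.0$.

In (3.2), the best next date is near month 17 and gives $L_2\approx8.1$. The largest variance reduction available from any Markov recurrence is therefore about 35%. Their reported range of 0.84% to 9.60% concerns a more constrained comparison, which fixes the progression-free survival curves and adjusts for a covariate.

## 6 Discussion

Within Markov models, the gain identity of Mukhin et al. can be pushed as far as (3.1) and no further. For the RMST under a nondecreasing hazard, recovering more than $8/9$ of the loss requires more states, or a non-Markov history together with an estimator that uses more than the current state.

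Our optimization ranges over joint laws. The nearly optimal laws have large, synchronized hazards, and we do not claim that any clinical event resembles them. They provide a benchmark for candidate surrogates. The optimum under a fixed bound on the transition hazards, or among events definable from a given biomarker, is not determined here.

## Technical appendices

## A Proof of the optimal-history theorem

A *cut system* is a finite set of points $b\in(0,\tau]$, each active during a time interval $[s_b,b)$. Its *width* is the largest number of cuts active at once. The dates $c_i(t)$ of a schedule form a system of width at most $K-1$.

Conversely, take a system of width at most $K-1$. Color its intervals greedily, in order of left endpoint, using $K-1$ colors so that intervals of the same color are disjoint. The endpoints of each color, together with $0$ and $\tau$, form a calendar. Every active cut is then one of the $c_i(t)$. Extra cuts cannot increase $\sum D(I)$, so schedules and cut systems give the same infimum.

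### A.1 Lower bound

Let $Z$ be Markov. Choose $0=t_0<\dots<t_N=\tau$ with $w((t_k,t_{k+1}))\le\varepsilon$, and put $w_k=w([t_k,t_{k+1}))$. Any nonincreasing $r:[0,\tau)\to[0,\operatorname{Var}Y]$ satisfies

$$
0\le\sum_{k<N}w_kr(t_k)-\int r\,dw\le\varepsilon\operatorname{Var}Y .
$$

Both $r_Z$ and $r_{\mathbf C}$ are such functions. It therefore suffices to find a schedule with

$$
\sum_kw_kr_{\mathbf C}(t_k)\le\sum_kw_kr_Z(t_k).
\tag{A.1}
$$

Write $Z_k=Z(t_k)$. Let $J_k=(t_k,t_{k+1}]$ for $k<N-1$, and let $J_{N-1}=(t_{N-1},\infty)$. For living states $j$ with $P(Z_k=j)>0$, define $v_k(j)=E(Y\mid Z_k=j)$ and

$$
q_k(j,y)=E\Big[\sum_{i\le k}w_i\{y-v_i(Z_i)\}^2\ \Big|\ Z_k=j\Big].
$$

The past and the future are independent given the present state. Hence

$$
q_{k+1}(j,y)=w_{k+1}\{y-v_{k+1}(j)\}^2+\sum_{j'}P(Z_k=j'\mid Z_{k+1}=j)\,q_k(j',y),
\tag{A.2}
$$

and

$$
\sum_kw_kr_Z(t_k)=\sum_kE\{q_k(Z_k,Y);T\in J_k\}\ge\sum_ka_k,
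\tag{A.3}
$$

where $a_k=E\{\min_jq_k(j,Y);T\in J_k\}$.

Let $g_k(y)$ be the smallest minimizer of $q_k(\cdot,y)$. Each $q_k(j,\cdot)$ is a quadratic whose leading coefficient does not depend on $j$. This has two consequences. The level sets of $g_k$ are intervals. Also, $j=g_k\{E(Y\mid T\in I)\}$ minimizes $E\{q_k(j,Y);T\in I\}$.

We define maps $z_k=g_k\circ y_k$ on $(t_k,\infty)$ by backward induction. On $J_k$, put $y_k=\psi$. On each level set $I$ of $z_{k+1}$, put $y_k=E(Y\mid T\in I)$, using any value of $\psi$ on $I$ if $P(T\in I)=0$.

If the level sets of $z_{k+1}$ are intervals, then $y_k$ is nondecreasing, so the level sets of $z_k$ are intervals too. Moreover, $z_k$ is constant on each level set of $z_{k+1}$ and on $(\tau,\infty)$.

Let $d_k$ be the sum of $D(I)$ over the level sets of $z_k$. Let $Q_k=E\{q_k(z_k(T),Y);T>t_k\}$. For $I=\{z_{k+1}=j\}$, equation (A.2) gives

$$
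E\{q_{k+1}(j,Y);T\in I\}\ge w_{k+1}D(I)+E\{q_k(z_k(T),Y);T\in I\}.
$$

Summing over $I$ yields $Q_{k+1}+a_k\ge w_{k+1}d_{k+1}+Q_k$. Since $Q_{N-1}=a_{N-1}$ and $Q_0\ge w_0d_0$, telescoping gives

$$
\sum_ka_k\ge\sum_kw_kd_k .
\tag{A.4}
$$

Let $B_k\subset(t_k,\tau]$ be the set of boundaries between level sets of $z_k$. Then $|B_k|\le K-1$ and $B_k\cap(t_{k+1},\infty)\subset B_{k+1}$. Activate each boundary $b$ at the first $t_k$ for which $b\in B_k$. During $[t_k,t_{k+1})$, every active cut lies in $B_k$, and all of $B_k$ is active at $t_k$.

This system has width at most $K-1$, so it gives a schedule with $r_{\mathbf C}(t_k)\le d_k$. Combining this with (A.3) and (A.4) proves (A.1).

### A.2 Approximation by regular progressive histories

Fix a schedule. Now let $0=t_0<\dots<t_N=\tau$ be the union of its calendars, and define $J_k$ as above. For $u>t_k$, put

$$
z_k(u)=\#\{i:c_i(t_k)\ge u\}.
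$$

The sets being counted are nested in $u$, so each is determined by its size. The set counted by $z_{k-1}(u)$ results from deleting those $i$ with $t_k\in\mathcal C_i$. Hence $z_{k-1}=\phi_k\circ z_k$ on $(t_k,\infty)$, for a map $\phi_k$ on $\{0,\dots,K-1\}$ with $\phi_k(j)\le j$.

For small $\delta>0$, generate $Z^\delta$ as follows. Draw $T$ from $F$ and choose the last living state. If $T\le\delta$, this state is $0$. Otherwise, for $T\in J_k$, it is $z_k(T)$ with probability $1-\delta$ and is drawn uniformly with probability $\delta$. Starting from this state, run a Markov chain backward from $T\wedge\tau$ to $0$ with these rates:

- For $1\le k<N$, divide the window $(t_k-\delta,t_k)$ into $K-1$ equal parts. In the $j$th part encountered, state $j$ jumps to $\phi_k(j)$ at rate $\delta^{-2}$, unless $\phi_k(j)=j$.
- On $(0,\delta)$, every state $j\ge1$ jumps to $0$ at rate $1/t$.
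- No other jumps occur.

Take the right-continuous version. The backward rates do not depend on $T$, so the past is independent of the future given a living present state. Thus $Z^\delta$ is Markov. It starts at $0$, moves only upward between living states, and has death law $F$.

Let $P_j(t)=P\{Z^\delta(t)=j\}$, and let $\beta_{ji}(t)$ denote the backward rates. The forward hazard from $i$ to $j$ is $P_j\beta_{ji}/P_i$. The death hazard from $j$ is at most $f/P_j$.

Consider patients who survive to $\tau$ and make no backward jump on $[\delta,\tau]$. They give $P_j\ge S(\tau)(\delta/K)e^{-N/\delta}$ on $[\delta,\tau]$, and the same bound for $P_0$ on $[0,\tau]$. On $(0,\delta)$, all forward transitions start from state $0$, and $P_j(t)\beta_{j0}(t)=P_j(\delta)/\delta$. So $Z^\delta$ is regular progressive.

Finally, fix $t\in[t_k,t_{k+1})$ with $t>0$, and let $\delta\to0$. With probability tending to one, $T$ avoids all windows, the uniform draw is not used, and each window crossed applies its map $\phi$ exactly once. Hence

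$$
P\{Z^\delta(t)\ne z_k(T),\,T>t\}\to0 .
$$

The level sets of $z_k$ on $(t,\infty)$ form $\Pi_t$. Predicting $Y$ by the corresponding interval means gives $\limsup r_{Z^\delta}(t)\le r_{\mathbf C}(t)$. These functions are uniformly bounded, so $\limsup L(Z^\delta)\le\int r_{\mathbf C}\,dw$. This completes the proof of Theorem 3.1. ∎

## B Proofs of the ceilings

### B.1 Proof of Theorem 3.2

Let $W(a)=D((a,\infty))$. We first show that, for $0\le a<b\le\tau$,

$$
W(a)^{1/3}\le W(b)^{1/3}+\{4D((a,b])\}^{1/3}.
\tag{B.1}
$$

By conditioning, we may assume $S(a)=1$. Write $D=D((a,b])$, $q=S(b)$ and $p=1-q$. The case $p=0$ is trivial, so let $p>0$. Let $\lambda$ be the hazard at $b$, and put

$$
d=E(b-T\mid a<T\le b),\qquad e=E(Y-b\mid T>b).
$$

The variance decomposition is $W(a)=W(b)+D+pq(d+e)^2$. We need three bounds.

*(i) $W(b)\ge q\lambda e^3/3$.* Let $M(u)=\int_u^\tau S$. Differentiation gives $-W'=fM^2/S^2$ almost everywhere, and $W(\tau)=0$. On $(b,\tau)$ we have $f\ge\lambda S$ and $S\le q$. Therefore

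$$
W(b)\ge\lambda q^{-2}\int_b^\tau M^2S=\frac{\lambda M(b)^3}{3q^2}.
$$

Since $M(b)=qe$, the bound follows.

*(ii) $D\ge p^3/(12\lambda^2)$.* The density is at most $\lambda$ on $(a,b]$. Among densities with this bound and mass $p$, the second moment about any point is smallest for the one equal to $\lambda$ on a centered interval of length $p/\lambda$.

*(iii) $D\ge pqd^2/3$.* Condition on $a<T\le b$. Let $B=b-T$ and $\xi=\log\{S(T)/q\}$. Because the hazard is nondecreasing, $\xi$ is a concave nondecreasing function of $B$ that vanishes at zero.

Choose $c$ with $cEB=E\xi$. As a function of $B$, the difference $cB-\xi$ is first nonpositive and then nonnegative, while $cB+\xi$ increases. Hence $E(c^2B^2-\xi^2)\ge0$. The coefficient of variation of $B$ is therefore at least that of $\xi$.

The variable $\xi$ has density proportional to $e^x$ on $(0,\ell)$, where $\ell=-\log q$. Its mean is $(\ell-p)/p$ and its variance is $1-q\ell^2/p^2$. Using $p^2/q=2\cosh\ell-2\ge\ell^2+\ell^4/12$ and $\ell-p\le\ell^2/2$, we obtain

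$$
\frac{D}{pd^2}\ge\frac{p^2-q\ell^2}{(\ell-p)^2}\ge\frac q3 .
$$

Now put $\alpha=(4D)^{1/3}$ and $\beta=W(b)^{1/3}$. Bound (iii) gives $pqd^2\le3\alpha^3/4$. Bounds (i) and (ii), with $q\le1$, give $pqe^2\le3\alpha\beta^2$. Consequently

$$
W(a)\le\beta^3+\frac{\alpha^3}4+3\alpha\Big(\frac\alpha2+\beta\Big)^2=(\alpha+\beta)^3,
$$

which is (B.1).

Consider a partition $I_1<\dots<I_k$ of $(t,\infty)$ with $k\le K$ and cuts in $(t,\tau]$. Iterating (B.1) and applying Hölder's inequality gives

$$
W(t)\le\Big[\sum_{j<k}\{4D(I_j)\}^{1/3}+D(I_k)^{1/3}\Big]^3\le(2K-1)^2\sum_jD(I_j).
\tag{B.2}
$$

Integrating against $w$ and applying Theorem 3.1 proves the inequality.

For sharpness, let the hazard be a constant $\varepsilon\to0$, and let $w$ be an atom at $t_0$. Put $s=(\tau-t_0)/(2K-1)$ and cut at $t_0+2js$ for $1\le j<K$. Then

$$
\sum_ID(I)\sim\varepsilon\Big\{\frac{(K-1)(2s)^3}{12}+\frac{s^3}3\Big\}=\frac{\varepsilon(2K-1)s^3}3,
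\qquad
W(t_0)\sim\frac{\varepsilon(2K-1)^3s^3}3 .
$$

The ratio tends to $(2K-1)^{-2}$. ∎

### B.2 Proof of Proposition 3.1

Fix $t$ and condition on $T>t$. Let $U=1-S(T)/S(t)$ and $q=1-S(\tau)/S(t)$. For each occupied state, put

$$
p_j=P\{Z(t)=j\},\qquad H_j(u)=P\{Z(t)=j,\,U\le u\},\qquad x_j=H_j(q).
$$

The integrand of $\bar L(Z)$ against $w(dt)$ is $S(t)^2$ times

$$
\sum_j\int_0^qH_j\Big(1-\frac{H_j}{p_j}\Big)du\ \ge\ \sum_j\frac{x_j^2}{6}\Big(3-\frac{2x_j}{p_j}\Big),
\tag{B.3}
$$

where the inequality uses $0\le H_j'\le1$. With one living state, the left side equals $q^2(3-2q)/6$.

We have $\sum_jx_j=q$. Every ratio $x_j/p_j$ is at most $1$, and at least one is at most $q$. By Cauchy–Schwarz, the right side of (B.3) is at least

$$
\frac{q^2/6}{K-1+(3-2q)^{-1}}\ \ge\ \frac1{3K-2}\cdot\frac{q^2(3-2q)}6 .
$$

Integration proves the bound.

For sharpness, take a single censoring time and let $q\to0$. Divide $(0,q)$ into $K$ consecutive intervals with lengths in the ratio $3:\dots:3:1$, and join the survivors to the last interval. Let $Z$ jump to the label of the patient's interval at the censoring time and remain there until death. This history is Markov. Equality holds in (B.3), and the ratio of losses tends to $1/(3K-2)$. ∎

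## C Proof of the many-state theorem

### C.1 Reduction to cubed lengths

Let $\zeta(t)=\int_t^\tau f^{1/3}$, and change coordinates to $z=\zeta(t)/\zeta(0)$. Let $\nu$ be the image of $w$. A cut at position $c$ is now active for $z$ in an interval $(c,r_c]$. Let $\Sigma(z)$ be the sum of cubed lengths of the cells into which the active cuts divide $(0,z)$. Let $M_K$ be the infimum of $\int\Sigma\,d\nu$ over systems of width at most $K-1$.

Given $\varepsilon>0$, choose $k$ fixed cuts, including $\tau$, such that $\max f/\min f\le1+\varepsilon$ on each resulting piece of $[0,\tau]$. For an interval $I$ inside one piece, both $D(I)$ and $(\int_If^{1/3})^3/12$ lie between $|I|^3\min f/12$ and $|I|^3\max f/12$. Also $D((\tau,\infty))=0$. Adding these cuts, active from time zero, to any system shows that

$$
L_{K+k}\le(1+\varepsilon)\frac{\zeta(0)^3}{12}M_K,\qquad
\frac{\zeta(0)^3}{12}M_{K+k}\le(1+\varepsilon)L_K .
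$$

The same comparison holds when cuts are chosen freely at each time. In that case the minimum of $\Sigma(z)$ is $z^3/K^2$, which proves the limit for $L_K^{\rm free}$.

Theorem 3.1 gives $L_K\ge L_K^{\rm free}$, with equality for a single atom. It remains to prove the two statements involving $\kappa$ for the ratio $K^2M_K/\int z^3d\nu$.

### C.2 Upper bound

Put $x=x_*$ and $\eta=\log(2x)/(K-\sqrt K)$. Choose $n$ with $2^n\le\eta^{-3/4}<2^{n+1}$. For $i\ge1$, let $v(i)$ be the largest $j\le n$ such that $2^j$ divides $i$. Place a cut at each point $c_i=e^{-i\eta}\ge\eta$, and make it active when

$$
c_i<z\le\min\{1,\,2^{v(i)}xc_i\}.
$$

Fix $z\le1$, and at first ignore the restriction $c_i\ge\eta$. Define layers

$$
A_0=[z/x,z),\qquad A_j=[2^{-j}z/x,\,2^{1-j}z/x),\quad1\le j\le n.
$$

A cut in $A_j$ is active exactly when $2^j$ divides its index. No cut below $A_n$ is active. The number of active cuts is therefore at most $\log(2x)/\eta+n+1$, which is at most $K-1$ for large $K$.

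A cell with both endpoints in $A_j$ and lower endpoint $c$ has length $\{1+o(1)\}2^j\eta c$, uniformly in $j$ and $z$. Such cells contribute at most

$$
\{1+o(1)\}\eta^2\sum_j4^j\int_{A_j}u^2du\ \le\ \{1+o(1)\}\eta^2z^3\,\frac{1+6x^{-3}}3 .
$$

For large $K$, every layer contains an active cut. The remaining cells are then the lowest one, of length $O(\eta^{3/4})$, and at most $n+1$ others, each of length $O(\eta)$. Deleting the cuts below $\eta$ leaves the lowest cell with length $O(\eta^{3/4})$. All these cells contribute $o(\eta^2)$ uniformly in $z$. Hence

$$
\limsup\frac{K^2M_K}{\int z^3d\nu}\le\frac{1+6x^{-3}}3\log^2(2x)=\kappa .
$$

### C.3 A lower bound for merging cells

Let $\gamma=x_*^2+6/x_*$, so that $\kappa=\gamma^3/243$. The function $x^3+6-9\log(2x)$ increases on $[3/2,2]$ and is positive at $1.73$. Thus $x_*<1.73$ and $\gamma<6.47$. Define

$$
U_1(a)=\gamma a-6\log(2a)-2,\qquad
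U(a)=\begin{cases}a^3/3,&0\le a\le x_*,\\ U_1(a),&a\ge x_*.\end{cases}
$$

The two branches have equal values and derivatives at $x_*$, and $U(a)/a\to\gamma$ as $a\to\infty$. Also let

$$
\chi(P)=\min_{0<y\le1}(Py^3-6\log y)=
\begin{cases}P,&P\le2,\\2+2\log(P/2),&P\ge2.\end{cases}
$$

**Lemma C.1.** For $a,b>0$, we have $U(a)\le a^3/3$ and

$$
U(a+b)\le U(a)+U(b)+\chi\{ab(a+b)\}.
$$

*Proof.* Let $P=ab(a+b)$. The function $a^3/3-U(a)$ is nonnegative and convex, and it vanishes at zero. It is therefore superadditive, which gives $U(a+b)\le U(a)+U(b)+P$. This settles the case $P\le2$.

Next we show that $U\ge U_1$ on $[1,\infty)$. The difference $a^3/3-U_1(a)$ has derivative $a^2+6/a-\gamma$, so it first rises and then falls on $[1,x_*]$. It vanishes at $x_*$, and at $1$ it equals $7/3+6\log2-\gamma>0$.

Suppose now that $P>2$ and $a\le b$. Then $b>1$, and $a+b>2$ because $(a+b)^3\ge4P$. For fixed $b$, we must show that

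$$
\Delta(a)=U(a)+U(b)-U_1(a+b)+2+2\log\{ab(a+b)/2\}\ge0 .
$$

If $a\ge1$, replacing $U$ by $U_1$ gives

$$
\Delta(a)\ge4\log\frac{(a+b)^2}{4ab}\ge0 .
$$

If $a<1$, let $a_0<a$ solve $a_0b(a_0+b)=2$. The cases already treated give $\Delta(a_0)\ge0$ and $\Delta(1)\ge0$. Between these points,

$$
\Delta''(a)=2a-\frac2{a^2}-\frac8{(a+b)^2}<0,
$$

so $\Delta(a)\ge0$ by concavity. ∎

**Lemma C.2.** Let $0<c<1$. For each $y\in[c,1]$, take a finite partition of an interval of length $\ell$, and suppose cuts can only disappear as $y$ decreases. Let $n(y)$ be the number of interior cuts and $\sigma(y)$ the sum of cubed cell lengths. Then

$$
\mathcal I:=\int_c^1\{y^3\sigma(y)+6n(y)\}\frac{dy}y\ \ge\ \frac{U(\ell)}{1+2/\log(1/c)} .
$$

*Proof.* First consider such a family on all of $(0,1]$, with finite integral. Every cut must then disappear at some positive $y$. List the removals in order, breaking ties arbitrarily.

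Each initial cell of length $a$ contributes $a^3/3\ge U(a)$ to the integral. Removing a cut at time $y$, between cells of lengths $a$ and $b$, increases $\sigma$ by $3P$, where $P=ab(a+b)$. The total contribution of that cut is $Py^3-6\log y\ge\chi(P)$. Applying Lemma C.1 to each merger shows that the integral over $(0,1]$ is at least $U(\ell)$.

For the given family, choose $y_0\in[c,1]$ with

$$
y_0^3\sigma(y_0)+6n(y_0)\le\mathcal I/\log(1/c).
$$

Redefine the family below $y_0$. On $(2^{-j-1}y_0,2^{-j}y_0]$, for $j\ge0$, keep every $2^j$th cut among those present at $y_0$. There $n\le2^{-j}n(y_0)$ and, by Hölder's inequality, $\sigma\le4^j\sigma(y_0)$.

The integral over $(0,y_0]$ is thus at most $\frac23y_0^3\sigma(y_0)+12(\log2)n(y_0)$, which is at most $2\mathcal I/\log(1/c)$. The first part gives $\mathcal I+2\mathcal I/\log(1/c)\ge U(\ell)$. ∎

### C.4 Sharpness

For $H>1$, let $\nu(dz)=z^{-4}dz$ on $(e^{-H^2},1)$, so that $\int z^3d\nu=H^2$. The relation $1/G(t)=1+w((0,t])$ defines an admissible censoring law that is absolutely continuous on $[0,\tau]$.

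Fix $s,\eta>0$ and a system of width at most $K-1$. Consider the disjoint blocks $(ce^{-\eta},c)$, where $c=e^{-H-i\eta}$ for integers $0\le i\le(H^2-H)/\eta$. As $z$ increases from $c$ to $1$, cuts inside such a block can only disappear.

Rescale the block by $sK/c$ and apply Lemma C.2 with $y=c/z$. At each $z$, the blocks below $z$ contain at most $K$ active cuts in total. Their unscaled cubed cell lengths sum to at most $\Sigma(z)$. Summing over blocks gives

$$
(sK)^3\int\Sigma\,d\nu+6KH^2\ \ge\ \frac{H^2-H}{\eta}\cdot\frac{U\{sK(1-e^{-\eta})\}}{1+2/H}.
$$

Take the infimum over systems and divide by $KH^2$. Let $K\to\infty$ and then $\eta\to0$. With $\gamma_H=\gamma(H-1)/(H+2)$, we obtain

$$
s^3\liminf\frac{K^2M_K}{H^2}+6\ge s\gamma_H .
$$

The choice $s=9/\gamma_H$ shows that the lower limit is at least $\gamma_H^3/243$. This tends to $\kappa$ as $H\to\infty$, which proves Theorem 3.3. ∎

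## D Proof for exponential survival

*Part (a) of Proposition 5.1.* Extend $w$ to $(0,\infty)$, where it has finite mass, and use no cuts after $\tau$. For a fixed calendar, the square root of the loss is a seminorm in $Y$, bounded by $w((0,\infty))^{1/2}\|Y\|_2$. Replacing $T\wedge\tau$ by $T$ therefore changes every loss by $o(1)$, uniformly over calendars.

For $Y=T$, the loss at time $t$ without a surrogate is $e^{-t}$. A next date at $t+r$ recovers $e^{-t}h(r)$. Let $\pi$ be the probability measure proportional to $e^{-t}w(dt)$. Then

$$
\rho(G)=\sup_{\mathcal C}\int h\{c(t)-t\}\,\pi(dt),
$$

where $\mathcal C$ ranges over finite sets containing $0$, and $h(\infty)=0$. This is at most $\max h$, with equality when $\pi$ is an atom.

A periodic calendar with period $b$ and a uniformly random offset has expected value $b^{-1}\int_0^bh$. Some fixed offset does at least as well, and finite truncations approach its value. Hence $\rho(G)\ge\bar h:=\max_bb^{-1}\int_0^bh$.

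Now take $\pi$ uniform on $(0,n)$. A gap of length $b$ inside $[0,n]$ contributes at most $b\bar h/n$. The one gap that may cross $n$ contributes at most $n^{-1}\int_0^\infty h$. Thus $\rho(G)\le\bar h+O(1/n)$.

*Part (b).* Suppose $\varrho(t)\ge\varrho_0>1/4$ for all large $t$. Both living states are then occupied, and their mean residual lives differ. By continuity, the same state has the smaller value $a(t)<1$ throughout. Let $p(t)$ be the probability of that state given survival. Since the overall mean residual life is $1$,

$$
\varrho=\frac{p(1-a)^2}{1-p}.
$$

The death hazard from this state is at most $1/p$, because the marginal hazard is $1$. Any transition to the other state raises the mean residual life. The backward equation therefore gives, almost everywhere,

$$
a'\le\frac ap-1=-(1-a)\Big\{1-\frac{a(1-a)}{\varrho}\Big\}\le-(1-a)\Big(1-\frac1{4\varrho_0}\Big).
$$

So $1-a$ grows exponentially, which contradicts $a\ge0$.

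For attainment, on $[0,\delta)$ give both states death hazard $1$ and let the recurrence hazard be $(\log2)/\delta$. After $\delta$, use recurrence hazard $1$, death hazard $0$ before recurrence, and death hazard $2$ after recurrence. Then $T$ is standard exponential, and each living state has probability $e^{-t}/2$ for $t\ge\delta$. The mean residual lives are $3/2$ and $1/2$, so $\varrho(t)=1/4$. ∎
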